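# A Devil's Staircase of Optimal Open-Loop Batch Schedules for a Bulk Input Queue Near Break-Even

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies a platform which posts suppliers in batches to serve Poisson requests. It pays a fixed cost per posting, a linear holding cost, and a fee for each request that finds the pool empty. Batch sizes and posting epochs are both free, but are chosen without observing the pool.

Suppose that the normalized fee is at least 2 and within $1/2$ of an integer $v+1$, that the capacity is infinite or at least $v+3$, and that the posting cost is just below its break-even value. We prove that the optimal sizes form a balanced (Sturmian) sequence of $v$ and $v+1$, with uniquely determined pattern frequencies. When the fee is slightly above $v+1$, the optimal mean batch size is a devil's staircase in the posting cost. Strictly inside this staircase every fixed batch size is suboptimal, whatever the epochs. For uncountably many posting costs, no periodic schedule is optimal.

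## 1. INTRODUCTION

A sharing economy platform draws on two types of suppliers. Individual contractors are cheap, but they are screened and posted in batches. Company reserved contractors are always available, but they are expensive. Kim and Yeun [11] describe the pool of suppliers as a $G^v/M/1/w$ queue and search numerically for the batch size $v$ with the least operating cost. Their search assumes that one batch size should be used throughout. We ask instead for the best of all posting schedules.

The assumption has strong precedents. Equal lots at equal intervals are optimal in the deterministic model of Harris [8]. Equally spaced arrivals minimize delay at an exponential server [6]. In lost-sales inventory models without a fixed cost, a constant order is asymptotically optimal for long lead times [5][15].

Unequal patterns are known to be optimal when the epochs are prescribed. Hajek [7] proved that balanced sequences are the best way to admit a given fraction of a given stream, and this became the theory of multimodular costs [1]. A fractal dependence on the parameters was observed numerically in the related routing problem [4]. In those settings the irregularity is forced, since an integer decision must produce a fractional rate. Here the epochs are free, so one batch size can produce every rate. Threshold results for batching, such as [14], concern the different case in which the queue is observed.

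We show that the assumption nevertheless fails, and determine what replaces it near break-even. Let $p$ and $K$ be the normalized fee and posting cost. Assume that $p\ge2$, $|p-v-1|\le1/2$ and $v+3\le w\le\infty$, and that $K$ is just below the largest value at which posting can pay. Then an optimal schedule has the sizes

$$u_i=v+\lfloor i\alpha\rfloor-\lfloor(i-1)\alpha\rfloor \tag{1.1}$$

for a unique $\alpha\in[0,1]$ (Theorem 1). If $p$ is slightly above $v+1$, then $\alpha$ rises continuously from 0 to 1 with $K$. It rests on an interval at every rational value, and it is irrational on an uncountable set of Hausdorff dimension zero (Theorem 2).

The reason is that optimal spacing controls the probability that suppliers are left over at the next posting, but not their number when some are left. This number is slightly larger after a large batch, so large batches repel each other. The main step of the proof shows that the repulsion keeps its sign at every distance, after all the epochs have been reoptimized.

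The passage from repulsion to a staircase follows known ideas. Balanced ground states and their staircase were found for lattice gases with convex pair interactions by Hubbard [9] and by Bak and Bruinsma [3]. Our interaction involves arbitrarily many batches at once. We therefore use the crossing argument of Aubry–Mather theory [2][12] and Hajek's convex extension [7], with proofs in the form needed.

Section 2 introduces the platform (Model 1) and a finite problem in which time has a price (Model 2). Section 3 analyzes the embedded process of Model 2 and proves the repulsion. Section 4 finds the optimal schedules. Section 5 varies the posting cost and draws the consequences for fixed batches and long lead times.

## 2. THE PLATFORM MODEL AND ITS PRICED VERSION

In Model 1, requests form a Poisson process of rate $\lambda$, and each takes one supplier from a pool of capacity $w\le\infty$. The pool is initially empty, and $Z_t$ denotes its content. A *schedule* $\Psi$ consists of deterministic epochs $0\le\tau_1\le\tau_2\le\cdots$, finitely many in each bounded interval, and positive integer sizes $u_i$. Suppliers who do not fit are turned away at no charge.

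Each posting costs $c_D$, and each supplier in the pool costs $c_H$ per unit time. A request that finds the pool empty goes to a reserved contractor for a fee $c_R$. In [11] reserved contractors are charged through the excess of the content over the fixed batch size. We charge per request because the sizes now vary.

Choose units in which $\lambda=c_H=1$, and let $\mathcal N(t)$ count the requests. Let $\phi(\Psi,T)$ be the expected cost in $[0,T]$. A schedule is *optimal* if it attains

$$\phi^*=\inf_\Psi\ \limsup_{T\to\infty}\phi(\Psi,T)/T .$$

| Symbol | Meaning |
|---|---|
| $p=\lambda c_R/c_H$ | Normalized fee for a reserved contractor |
| $K=\lambda c_D/c_H$ | Normalized posting cost |
| $K_0=\sum_{k\ge1}(p-k)^+$ | Break-even posting cost |
| $t_i=\tau_{i+1}-\tau_i$ | Gap after posting $i$ |
| $Q_i$ | Content just before posting $i$ |

**Table 1.** Notation

Take suppliers in order of arrival. One who enters at position $k$ saves a fee and waits for a mean time $k$. A batch of size $u$ that finds $m$ suppliers therefore gains

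$$r(u,m)=\sum_{k=m+1}^{(m+u)\wedge w}(p-k)\le K_0 .$$

If there are $N$ postings in $[0,T]$, correcting for the suppliers still present gives

$$\phi(\Psi,T)=pT+KN-\sum_{i=1}^N\mathbb E\,r(u_i,Q_i)+\mathbb E\Big[pZ_T-\tfrac12Z_T(Z_T+1)\Big]. \tag{2.1}$$

Throughout, $v\ge1$ is an integer and

$$v+3\le w\le\infty,\qquad p\ge2,\qquad \mu:=p-v-1\in[-\tfrac12,\tfrac12]. \tag{2.2}$$

Call the sizes $v$ and $v+1$ *regular*. One of them has $r(u,0)=K_0$, and the other has $r(u,0)=K_0-|\mu|$. Since $r(u,m)\le K_0-(p-1)$ for $m\ge1$, and $p-1-|\mu|\ge1$, we have

$$\begin{aligned} r(u,m)&\le r(u,0)-1 &&(u\text{ regular},\ m\ge1),\\ r(u,m)&\le K_0-\tfrac12 &&(u\text{ irregular},\ m\ge0).\end{aligned} \tag{2.3}$$

In Model 2 there are $N$ postings, and time has a price $g>0$. The cost is

$$F=g\sum_{i<N}t_i-\sum_{i=1}^N\mathbb E\,r(u_i,Q_i). \tag{2.4}$$

For a word $x\in\{0,1\}^N$, let $H(x)$ be the minimum of $F$ over all gaps $t_i\ge0$, with $u_i=v+x_i$ and $Q_1=0$. The minimum exists because $F\ge g\sum t_i-NK_0$. The empty word has $H=0$. Put

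$$L=\log(1/g),\qquad \varepsilon=1/L,\qquad \delta=gL .$$

We always take $0<g<g_0$ with $g_0$ sufficiently small. The number $g_0$ and the positive constants $c,C$ depend only on $v$ and $w$. Until Section 4, all error terms refer to $g\to0$ and are uniform in $p$, $N$, the word and the position in it.

## 3. EMBEDDED PROCESS OF MODEL 2

### 3.1. The optimal gaps

For regular sizes, write

$$t_i=L+(u_i-1)\log L-z_i,\qquad \sigma_i(m)=g^{-1}L^{m-1}\,\mathbb P\{Q_i\ge m\}\quad(1\le m\le w).$$

The content $Q_{i+1}$ is the positive part of $(Q_i+u_i)\wedge w$ minus an independent Poisson variable of mean $t_i$. Hence

$$\sigma_1=0,\qquad \sigma_{i+1}=b_i+\delta A_i\sigma_i . \tag{3.1}$$

With $u=u_i$, $z=z_i$, $\xi=t_i/L$, and terms with negative factorials read as zero, the coefficients are

$$b_i(m)=e^z\sum_{k=0}^{u-m}\varepsilon^{u-m-k}\frac{\xi^k}{k!},\qquad A_i(m,n)=e^z\frac{\xi^{n+u-m}}{(n+u-m)!}\mathbf 1_{\{n\le w-u\}} . \tag{3.2}$$

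Also $\mathbb E\,r(u_i,Q_i)=r(u_i,0)-g\gamma_i\sigma_i$, where $\gamma_i$ is the row vector

$$\gamma_i(m)=\varepsilon^{m-1}\,[\,r(u_i,m-1)-r(u_i,m)\,].$$

The bracket is bounded. It equals $u_i$ for $m=1,2$, because $w\ge v+3$.

We extend the model to $\theta\in[0,1]^N$. At a given $z_i$, replace each of $b_i,A_i,\gamma_i$ by $1-\theta_i$ times its value for size $v$ plus $\theta_i$ times its value for size $v+1$. Define $\sigma_i$ by (3.1), and put

$$\Phi(\theta,z)=-\sum_{i<N}z_i+\sum_{i=1}^N\gamma_i\sigma_i .$$

For a binary word $x$,

$$F=g\sum_{i<N}\big[L+(v+x_i-1)\log L\big]-\sum_{i=1}^N\big[r(v,0)+\mu x_i\big]+g\,\Phi(x,z). \tag{3.3}$$

Let $(Py)(m)=y(m)-\varepsilon y(m+1)$, with $y(w+1)=0$ if $w$ is finite. From (3.2), $\partial_zb_i=Pb_i$ and $\partial_zA_i=PA_i$. Therefore

$$\frac{\partial\Phi}{\partial z_i}=\zeta_{i+1}P\sigma_{i+1}-1,\qquad\text{where }\ \zeta_N=\gamma_N,\quad \zeta_i=\gamma_i+\delta\zeta_{i+1}A_i . \tag{3.4}$$

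We use the norms $\|y\|_\vartheta=\sum_m\vartheta^m|y(m)|$, with their dual and operator norms. An estimate with no subscript holds for each fixed $\vartheta>0$. Only three values of $\vartheta$, depending on $v$, will be needed.

Put $z_+=\log(3\,v!)$, and suppose that all $z_i\le z_+$. For a pure size $u$ we have $\|A_i\|_\vartheta\le\vartheta^ue^{z+\xi/\vartheta}$ and $\xi\le2+\varepsilon|z|$. Thus $\|A_i\|\le Ce^{z_i/2}$, and the same bound holds for $b_i$. It follows that $\sigma_{i+1}=O(e^{z_i/2})$ and $\zeta_i=\gamma_i+O(\delta)$. By (3.4), there is a constant $z_-<z_+$ such that $\partial\Phi/\partial z_i<0$ whenever $z_i\le z_-$.

Call $[z_-,z_+]^{N-1}$ *the box*. On the box $\xi=1+o(1)$, and both $\sigma_{i+1}$ and $P\sigma_{i+1}$ equal $b_i^\circ+o(1)$, where

$$b_i^\circ(m)=e^{z_i}\Big[\frac{1-\theta_i}{(v-m)!}+\frac{\theta_i}{(v+1-m)!}\Big]. \tag{3.5}$$

**Lemma 1.** *The function $\Phi(\theta,\cdot)$ is strictly convex on the box and has an interior minimizer $z(\theta)$. This minimizer and the minimum $V(\theta)$ are smooth, with*

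$$|\partial z_k/\partial\theta_i|\le C2^{-|k-i|},\qquad |\partial V/\partial\theta_i|\le C. \tag{3.6}$$

*For a binary word $x$, $z(x)$ gives the unique minimizer in the definition of $H(x)$. For any two words,*

$$|H(xx')-H(x)-H(x')|\le2gL . \tag{3.7}$$

*Proof.* By (3.1), the nonlinear part of $\Phi$ is the sum over $k<j$ of $\delta^{j-k-1}\gamma_jA_{j-1}\cdots A_{k+1}b_k$. On the box this gives

$$\Phi_{z_kz_l}=O\big((C\delta)^{|k-l|}\big),\qquad \Phi_{z_k\theta_i}=O\big((C\delta)^{(|k-i|-1)^+}\big),\qquad \Phi_{\theta_i}=O(1).$$

On the diagonal, $\Phi_{z_kz_k}=\zeta_{k+1}P^2\sigma_{k+1}\ge c$. The Hessian is therefore diagonally dominant. By (3.4) and (3.5), $\Phi_{z_i}>0$ at $z_i=z_+$, so the minimizer is interior. The off-diagonal part of the Hessian has operator norm $O(\delta)$ for the norm $\sup_k2^{|k-i|}|z_k|$. The implicit function theorem now gives smoothness and (3.6).

Next take any minimizing gaps for $H(x)$. Let $h(m)$ be the reduction in the expected gain of postings $i+1,\dots,N$ when $Q_{i+1}$ is $m$ instead of $0$. The right derivative of $F$ in $t_i$ is nonnegative, so

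$$\sum_{m\ge1}[h(m)-h(m-1)]\,\mathbb P\{Q_{i+1}=m\}\le g. \tag{3.8}$$

We claim that $\mathbb P\{Q_{i+1}\ge1\}\le2g$. If $w=\infty$, every bracket in (3.8) is at least 1 by monotonicity, and the claim follows.

If $w<\infty$, assume by backward induction that all later gaps are at least $L/2$. Each of them empties even a full pool with probability $1-o(1)$. Hence $h(m)=r(u_{i+1},0)-r(u_{i+1},m)+o(1)$, which by (2.3) is at least $1-o(1)$ for $m\ge1$. The gap $t_i$ minimizes $gt+\mathbb E\,h(Q_{i+1})$. This function is at least $e^{-t}/2$, and it is at most $3gL$ at $t=2L$. Thus $t_i\ge L/2$, which continues the induction. Finally $\mathbb P\{Q_{i+1}=m+1\}\le(w/t_i)\mathbb P\{Q_{i+1}=m\}$ for $m\ge1$, so (3.8) gives the claim.

In both cases $\mathbb P\{\mathcal N(t_i)<u_i\}\le2g$. At $z_i=z_+$ this probability is at least $(3-o(1))g$, so all $z_i<z_+$. The derivatives (3.4) then vanish, which forces $z_i>z_-$. Thus the minimizer lies in the box and equals $z(x)$.

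On the box, cutting a word after position $k$ changes $\Phi$ by $z_k-\zeta_{k+1}\sigma_{k+1}=O(1)$. Together with (3.3), this proves (3.7). ∎

**Lemma 2.** *Take arbitrary sizes, gaps and initial content. Suppose that $B$ sizes are irregular, and let $x$ be the word obtained by replacing them with a regular size that has $r(u,0)=K_0$. Then $F\ge H(x)+B/4$.*

*Proof.* First let $B=0$. Use induction on $N$ and condition on $Q_1$. If $Q_1=0$, the claim is the definition of $H$. If $Q_1\ge1$, then (2.3), the induction hypothesis and (3.7) give

$$F\ge1+H(x_1)+H(x_2\cdots x_N)\ge H(x).$$

In general, apply this bound to each maximal run of regular sizes. By (2.3), each irregular posting contributes at least $1/2$ more than the value of $H$ at its replacement. Joining the pieces uses (3.7) at most $2B$ times, so $F\ge H(x)+B(\tfrac12-4gL)$. ∎

### 3.2. A uniform bound for products of kernels

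The next lemma controls the effect of large contents, uniformly in the number of postings. Its kernels are indexed by $m,n\ge2$ and are extended by zero beyond $w$.

Put $d=1/(3v+3)$. Let $A$ be any nonnegative combination of kernels of the form (3.2), with $u$ regular and $\xi\in[1/2,2]$. Let $\mathcal M$ be the class of kernels $M$ which, for some such $A$, satisfy

$$dA\le M\le A\ \text{ on the rows }m\le v+1,\qquad M=A\ \text{ on the rows }m\ge v+2 .$$

**Lemma 3.** *There is $R\ge2$, depending only on $v$, such that every finite product $G$ of kernels in $\mathcal M$, including the identity, satisfies $G(m,n)\le R^{m+n}G(2,2)$.*

*Proof.* Let $f(m)=\rho^m(m-1)^\kappa$, with $\kappa\ge1$ and $\rho$ chosen below. Let $\mathcal P$ be the cone of nonnegative sequences $y$ for which $y/f$ is nonincreasing. Cutting off a sequence above any level preserves $\mathcal P$.

Let $a(m,n)=\xi^{n+u-m}/(n+u-m)!$. Poisson weights are log-concave, so $a$ is totally positive of order two. Such a kernel, acting from either side, preserves monotonicity of ratios [10]. Thus $ay/af$ and $ya/fa$ are nonincreasing for $y\in\mathcal P$.

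At the index $j+1$, each of $af/f$ and $fa/f$ is a constant multiple of

$$\chi(j)=\mathbb E\big[\big((1+Y/j)^+\big)^\kappa\big],$$

with $Y=\mathcal N(\rho\xi)-u$ and $Y=u-\mathcal N(\xi/\rho)$ respectively. For large $\rho$ we have $\mathbb EY\ge0$. The expectation is then a convex function of $1/j$ with nonnegative slope at zero, so $\chi$ is nonincreasing. As $\rho\to\infty$, uniformly in $\xi$, the ratio $\chi(j+1)/\chi(j)$ tends in the two cases to

$$\Big(\frac j{j+1}\Big)^\kappa\qquad\text{and}\qquad\Big(\frac{1+u/(j+1)}{1+u/j}\Big)^\kappa .$$

Choose $\kappa$, and then $\rho\ge4/d^2$, so that the ratio is at most $d/2$ for all $j\le v$. For $y\in\mathcal P$, the sequences $Ay/f$ and $yA/f$ are now nonincreasing. They also shrink by a factor of at least $2/d$ from $m$ to $m+1$ whenever $m\le v+1$. Hence $M\mathcal P\subset\mathcal P$.

For the action on rows, let $D$ be diagonal, with entries $d/2$ up to $v+1$ and $1$ afterwards. Write $M=DA+M'$. The kernel $M'$ lives on the rows $m\le v+1$, where it lies between $dA/2$ and $A$. These rows of $A$ are nonincreasing in $n$. So successive entries in a row of $M'D$ grow by a factor of at most $4/d^2$, and every such row is in $\mathcal P$. It follows that $yD\in\mathcal P$ implies

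$$yMD=(yD)AD+yM'D\in\mathcal P .$$

Starting from the unit row vector at 2, we get $G(2,n)\le G(2,2)f(n)/f(2)$. Finally take $y(n)=(2\rho)^{-n}$, which is in $\mathcal P$. Then

$$G(m,n)\,y(n)\le(Gy)(m)\le\frac{f(m)}{f(2)}(Gy)(2)\le Cf(m)\,G(2,2).$$

This proves the bound for a suitable $R$. ∎

### 3.3. Repulsion between large batches

For $i<j$, put $J_{ij}=\partial^2V/\partial\theta_i\partial\theta_j$.

**Proposition 4.** *At every $\theta\in[0,1]^N$, whenever the indices are in range,*

$$c\varepsilon(c\delta)^{j-i-1}\le J_{ij}\le C\varepsilon(C\delta)^{j-i-1},\qquad J_{i-1,j}\le C\delta J_{ij},\qquad J_{i,j+1}\le C\delta J_{ij}.$$

*Proof.* A dot denotes the derivative in $\theta_i$ along the minimizer. By (3.6) and (3.1), all $\dot\sigma_k$ are $O(1)$.

*Step 1: the response of the gaps.* The expressions (3.4) vanish at the minimizer. Differentiating gives $\dot\zeta_N=0$ and, for $k>i$,

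$$\dot\sigma_{k+1}=\delta A_k\dot\sigma_k+\dot z_kP\sigma_{k+1},\qquad \dot\zeta_k=\delta(\dot\zeta_{k+1}+\dot z_k\zeta_{k+1}P)A_k,\qquad \dot\zeta_kP\sigma_k+\zeta_kP\dot\sigma_k=0 .$$

We show by backward induction that $\dot\zeta_k=\Lambda_k\dot\sigma_k$ for $k>i$, where $\Lambda_k$ is linear, does not depend on $i$, and has norm at most $\delta$.

Given this at $k+1$, the third equation reads $\ell_{k+1}\dot\sigma_{k+1}=0$ for a row vector

$$\ell_{k+1}=\gamma_{k+1}P+O(\delta)=(v+\theta_{k+1})e_1^{\top}+O(\varepsilon^2).$$

Here $e_m$ is a unit vector. The term of order $\varepsilon$ cancels because $\gamma_{k+1}(2)=\varepsilon\gamma_{k+1}(1)$. The first equation now yields

$$\dot z_k=-\delta\,\frac{\ell_{k+1}A_k\dot\sigma_k}{\ell_{k+1}P\sigma_{k+1}}, \tag{3.9}$$

whose denominator is at least $c$. Hence $\dot z_k$ and $\dot\sigma_{k+1}$ are linear in $\dot\sigma_k$ with norm $O(\delta)$, and $\dot\zeta_k$ is linear in it with norm $O(\delta^2)$. This completes the induction.

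Let $y_k$ be $\dot\sigma_k$ with its first coordinate removed. Since $\ell_k\dot\sigma_k=0$, that coordinate is a linear function of $y_k$ with norm $O(\varepsilon^2)$. By the envelope theorem,

$$\frac{\partial V}{\partial\theta_j}=(\partial_\theta\gamma_j)\sigma_j+\zeta_{j+1}\big(\partial_\theta b_j+\delta(\partial_\theta A_j)\sigma_j\big),$$

with the second term absent if $j=N$. The dot derivative of that term is $O(\delta\|y_j\|)$. Since $\partial_\theta\gamma_j=e_1^\top+\varepsilon e_2^\top+O(\varepsilon^2)$,

$$J_{ij}=\varepsilon\,y_j(2)+O(\varepsilon^2\|y_j\|). \tag{3.10}$$

*Step 2: the initial vector and its propagation.* Write $(a)_k=a(a-1)\cdots(a-k+1)$. At posting $i$ we have

$$\dot\sigma_{i+1}=\partial_\theta b_i+\dot z_iP\sigma_{i+1}+O(\delta),\qquad \ell_{i+1}\dot\sigma_{i+1}=0.$$

Eliminating $\dot z_i$ shows that $\dot\sigma_{i+1}=b_i^\circ(1)\,\partial_\theta[b_i^\circ/b_i^\circ(1)]+o(1)$. By (3.5),

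$$y_{i+1}=a_i\,(s+o(1)),\qquad s(m)=(v)_{m-1}-(v-1)_{m-1},\qquad c\le a_i\le C. \tag{3.11}$$

The vector $s$ is nonnegative and finitely supported, and $s(2)=1$.

For $k>i$, (3.9) gives $y_{k+1}=\delta(\widetilde M_k+E_k)y_k$, where

$$\widetilde M_k(m,n)=A_k(m,n)-\frac{b_k^\circ(m)}{b_k^\circ(1)}A_k(1,n),\qquad \|E_ky\|_R=o(1)\,\|y\|_{1/(2R)} .$$

For the error bound, use the weight $1/(2R)$ in the scalar (3.9) and in $\dot\sigma_k(1)$. Use the weight $R$ for the vectors $P\sigma_{k+1}$ and $A_ke_1$ which they multiply. Neither operator depends on $i$.

The subtracted term in $\widetilde M_k$ vanishes for $m\ge v+2$. For $2\le m\le v+1$ and $n\ge2$,

$$\frac{b_k^\circ(m)}{b_k^\circ(1)}\le(v)_{m-1},\qquad A_k(m,n)\ge(1-o(1))\,(v+1)_{m-1}\,A_k(1,n).$$

Since $(v)_{m-1}/(v+1)_{m-1}\le v/(v+1)$, these rows of $\widetilde M_k$ lie between $2dA_k$ and $A_k$. Remove $d_k:=dA_k(2,2)\ge c$ from the entry $(2,2)$. What remains is a kernel $M_k\in\mathcal M$, and

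$$\delta^{-1}y_{k+1}=M_ky_k+\big[d_k\,y_k(2)\,e_2+E_ky_k\big]. \tag{3.12}$$

*Step 3: an invariant cone.* Put $C_1=2(\|s\|_R+1)$. Let $\mathcal Y$ be the set of vectors $y$ such that

$$|(Gy)(m)|\le C_1R^m\,(Gy)(2)$$

for all $m\ge2$ and all products $G$ in Lemma 3. This is a convex cone, and every kernel in $\mathcal M$ preserves it. Taking the identity for $G$ shows that $\|y\|_{1/(2R)}\le Cy(2)$ on $\mathcal Y$.

The cone contains $s+e$ and $e_2+e$ whenever $\|e\|_R\le1/(2R^2)$. Indeed, for either vector Lemma 3 gives

$$(Gy)(2)\ge\tfrac12G(2,2),\qquad |(Gy)(m)|\le R^m(\|s\|_R+1)\,G(2,2).$$

If $y_k\in\mathcal Y$, the bracket in (3.12) is $d_ky_k(2)(e_2+o(1))$ in the norm $\|\cdot\|_R$, so it lies in $\mathcal Y$. Thus the linear map (3.12) preserves $\mathcal Y$, and

$$c\delta\,y_k(2)\le y_{k+1}(2)\le C\delta\,y_k(2).$$

By (3.11), $y_{i+1}\in\mathcal Y$. Hence (3.10) becomes $J_{ij}=\varepsilon y_j(2)(1+O(\varepsilon))$. This proves the two-sided bound and the bound on $J_{i,j+1}$.

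Finally let $y'_k$ be the response to $\theta_{i-1}$. By Step 1, $\|y'_{i+1}\|_R\le C\delta$. So $y_{i+1}-(c/\delta)y'_{i+1}\in\mathcal Y$ for a small constant $c$. From time $i+1$ onwards, both responses follow the same maps (3.12). Therefore $y'_j(2)\le(\delta/c)y_j(2)$, which is the bound on $J_{i-1,j}$. ∎

## 4. THE OPTIMALITY OF BALANCED SCHEDULES

### 4.1. The best pattern in Model 2

Fix $g$. Call an integer vector $n=(n_0,\dots,n_N)$ *admissible* if its increments $x_k=n_k-n_{k-1}$ lie in $\{0,1\}$, and write $H(n)=H(x)$. Admissible vectors are closed under coordinatewise minimum and maximum.

There are numbers $\omega_h>0$, independent of $N$, such that

$$\omega_{l-k}\le H(n+e_k)+H(n+e_l)-H(n)-H(n+e_k+e_l)\le4^{-(l-k)} \tag{4.1}$$

whenever $l-k\ge2$ and all four vectors are admissible. Indeed, by (3.3), $H-gV$ is affine in $x$. The middle expression is therefore $g$ times the integral over a unit square of

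$$J_{k+1,l}-J_{k,l}-J_{k+1,l+1}+J_{k,l+1},$$

with terms outside the index range omitted. By Proposition 4 this integrand is $J_{k+1,l}(1+O(\delta))$, and (4.1) follows.

**Lemma 5.** *For admissible $n$ and $n'$,*

$$H(n)+H(n')-H(n\wedge n')-H(n\vee n')\ \ge\sum_{k:\,n_k>n'_k}\ \sum_{l:\,n_l<n'_l}\omega_{|k-l|}.$$

*Proof.* An admissible $m\le n$ can be raised to $n$ by unit steps through admissible vectors. At each step, among the coordinates with $m_k<n_k$, raise one with the least $m_k-k/2$.

Take such chains from $n\wedge n'$ to $n$ and to $n'$. The maxima of their members form a grid of admissible vectors. Coordinates raised in different chains are at distance at least 2, since $n-n'$ changes by at most 1 per step. Sum (4.1) over the squares of the grid. ∎

For a shift-invariant law $\nu$ on $\{0,1\}^{\mathbb Z}$, define

$$\mathcal H(\nu)=\lim_{N\to\infty}N^{-1}\,\mathbb E_\nu H(x_1\cdots x_N).$$

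By (3.7) the limit exists uniformly in $\nu$, so $\mathcal H$ is continuous and affine. Cutting into long blocks also shows that $H(x)/N\to\mathcal H(\nu)$ for any words of growing length $N$ whose pattern frequencies converge to $\nu$.

Let $\nu_\alpha$ be the law of the increments of $\lfloor k\alpha+U\rfloor$, with $U$ uniform on $[0,1]$. It gives the pattern frequencies of the sequence $u_i-v$ in (1.1). Put $\beta(\alpha)=\mathcal H(\nu_\alpha)$.

**Lemma 6.** *The function $\beta$ is continuous and strictly convex on $[0,1]$, and its slope jumps at every rational in $(0,1)$. On an open interval containing no fraction of denominator at most $q$, the slope increases by at most $\sum_{h>q}h^24^{-h}$.*

*Proof.* For real vectors $y$ with increments in $[0,1]$, put

$$\widehat H(y)=\mathbb E\,H(\lfloor y_0+U\rfloor,\dots,\lfloor y_N+U\rfloor).$$

This function is continuous, and it is affine between the hyperplanes $y_l-y_k\in\mathbb Z$. Its derivative in $y_k$ is the change in $H$ at the value of $U$ where coordinate $k$ jumps.

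Crossing one hyperplane, with $k<l$ and $y_l-y_k$ increasing, exchanges the order of two jumps. The derivative in $y_l$ rises by the middle expression in (4.1), and the derivative in $y_k$ falls by the same amount. The derivative in the direction $(0,1,\dots,N)$ thus rises by $l-k$ times that expression.

Now $\beta$ is the uniform limit of $\beta_N(\alpha)=N^{-1}\widehat H(0,\alpha,\dots,N\alpha)$. At a reduced fraction $a/q\in(0,1)$, this line meets one hyperplane for each pair $k<l$ with $q\mid l-k$. After a small generic translation it crosses them one at a time. So $\beta_N$ is convex, and its slope jumps at $a/q$ by at least $q\omega_q/2$ once $N\ge2q$.

On an interval as in the statement, only pairs with $h=l-k>q$ contribute. There are at most $Nh$ crossings for each $h$, and each adds at most $h4^{-h}/N$ to the slope. Both bounds pass to the limit. The jumps are dense, so $\beta$ is strictly convex. ∎

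Let $\alpha(g)$ be the unique minimizer of $\beta$.

**Lemma 7.** *The law $\nu_{\alpha(g)}$ is the only shift-invariant law that minimizes $\mathcal H$.*

*Proof.* Minimizers exist by compactness, and almost every ergodic component of a minimizer is a minimizer. Let $\nu$ be an ergodic minimizer. Let $n_k$ be its partial sums, with $n_0=0$, and let $\alpha=\mathbb E_\nu x_1$.

Suppose that $n_{k+h}-n_k$ lies above an integer $a$ with positive probability, and also below $a$ with positive probability. Put $n'_k=n_{k+h}-a$. Then $n'-n$ is stationary, so $n\wedge n'$ and $n\vee n'$ have stationary increments, with laws $\nu'$ and $\nu''$. By ergodicity, $\mathbb P\{n_0>n'_0,\ n_l<n'_l\}>0$ for some $l$. Lemma 5 gives $\mathcal H(\nu')+\mathcal H(\nu'')<2\mathcal H(\nu)$, a contradiction.

Hence $n_{k+h}-n_k$ takes at most two consecutive values, and $|n_{k+h}-n_k-h\alpha|<1$ for all $k,h$. This is the balance property of Morse and Hedlund [13].

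To identify $\nu$, put $U=\sup_k(n_k-k\alpha)$, so that $k\alpha+U-1\le n_k\le k\alpha+U$. The shift acts on $U$ modulo 1 as rotation by $\alpha$. If $\alpha$ is irrational, $U$ is therefore uniform. If $\alpha$ has denominator $q$, the supremum is attained and $U$ is uniform on $\{0,1/q,\dots,(q-1)/q\}$. In both cases $n_k=\lfloor k\alpha+U\rfloor$ almost surely, and $\nu=\nu_\alpha$. Minimality gives $\alpha=\alpha(g)$. ∎

### 4.2. The best schedule in Model 1

We now display the dependence on $g$, and define $K(g)=-\min_\alpha\beta(\alpha,g)$. By Lemma 1 and the envelope theorem,

$$\frac{\partial H(x)}{\partial g}=\sum_{i<N}t_i=\sum_{i<N}\big[L+(v+x_i-1)\log L-z_i(x)\big]. \tag{4.2}$$

So $K(g)$ is locally Lipschitz and decreases at a rate between $L/2$ and $2L$. By (3.3), $K(g)\to K_0$ as $g\to0$. With $\eta=g_0$, every $K\in(K_0-\eta,K_0)$ equals $K(g)$ for exactly one $g<g_0$.

**Theorem 1.** *Assume (2.2) and $K_0-\eta<K<K_0$, where $\eta>0$ depends only on $v$ and $w$. Let $K=K(g)$ and $\alpha=\alpha(g)$.*

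*(a) We have $\phi^*=p-g$, and some optimal schedule has the sizes (1.1). If $\alpha$ is rational, its gaps can also be taken periodic.*

*(b) Suppose that $T_n\to\infty$ and $\phi(\Psi_n,T_n)/T_n\to\phi^*$. Then the frequency of each finite pattern of sizes, among the postings of $\Psi_n$ up to $T_n$, converges to its frequency in (1.1). In particular, every optimal schedule has these frequencies.*

*Proof.* *Lower bound.* Repeating a word $x$ of length $N$ periodically and using (3.7) gives

$$H(x)+NK\ge-2gL . \tag{4.3}$$

Consider any sequence of schedules and horizons $T\to\infty$ with $\phi(\Psi,T)=O(T)$. There are times $T'\in[T-T^{2/3},T]$ with $\mathbb EZ_{T'}^2=o(T)$. This is trivial for finite $w$.

For $w=\infty$, the bound on the holding cost gives such a time with $\mathbb EZ_{T'}=O(T^{1/3})$. By the Lipschitz property of reflection, $Z_{T'}$ is within $2\sup_{t\le T}|\mathcal N(t)-t|$ of a deterministic number. Hence $\mathbb EZ_{T'}^4=O(T^2)$, and Hölder's inequality gives $\mathbb EZ_{T'}^2=O(T^{8/9})$.

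Let $N$ and $N'$ count the postings up to $T$ and $T'$. Apply (2.1) at $T'$, and Lemma 2 to the first $N'$ postings. This gives

$$\phi(\Psi,T)\ge(p-g)T+\big[H(x)+N'K\big]+B/4+K(N-N')-o(T). \tag{4.4}$$

By (4.3), we obtain

$$\liminf_{T\to\infty}\ \inf_\Psi\ \phi(\Psi,T)/T\ge p-g. \tag{4.5}$$

*Attainment.* Cut the sequence (1.1) into blocks of lengths $1,2,3,\dots$. Use the optimal gaps inside each block, and $z_i=z_+$ between blocks. Each junction changes $F$ by $O(1)$, as in Lemma 1. For the first $N$ postings, therefore,

$$F=N\beta(\alpha)+o(N)=-NK+o(N).$$

The gaps and $\mathbb EZ_T^2$ are bounded, so (2.1) gives $\phi(\Psi,T)=(p-g)T+o(T)$.

Suppose that $\alpha$ has denominator $q$, and let $q\mid N$. Extend the minimizer for the first $N$ letters by $z_N=z_+$. A cyclic shift of $z$ by a multiple of $q$ changes $\Phi$ by $O(1)$, because it cuts the word once and joins it once. By convexity, the average of these shifts is a $q$-periodic point of the box at which $\Phi\le V+O(1)$. The long-run mean of $\Phi$ is continuous on the compact set of $q$-periodic points. Letting $N\to\infty$ gives such a point with no excess per posting. This proves (a).

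*Uniqueness.* Under the hypothesis of (b), (4.3) and (4.4) show that $B$, $N-N'$ and $H(x)+N'K$ are all $o(T)$. Since $r\le K_0$, (2.1) also gives $N'(K_0-K)\ge gT-o(T)$. The three quantities are thus $o(N')$. Every limit of the pattern frequencies is therefore a shift-invariant law on regular sizes with $\mathcal H=-K$. By Lemma 7 it is $\nu_\alpha$. ∎

## 5. OPTIMIZATION AS THE POSTING COST VARIES

### 5.1. The staircase

**Theorem 2.** *Let $v\ge1$ and $v+3\le w\le\infty$. There is $\mu_0>0$ such that, for each $p\in(v+1,\,v+1+\mu_0)$, the mean batch size $v+\alpha$ of Theorem 1 has the following properties as a function of $K\in(K_0-\eta,K_0)$.*

*(a) It is continuous and nondecreasing, with range $[v,v+1]$.*

*(b) Each rational value is taken on an interval of positive length.*

*(c) Each irrational value is taken at exactly one point. These points form an uncountable set of Hausdorff dimension zero.*

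*Proof.* Let $\alpha<\alpha'$. For a fixed position $i$, realize $\nu_\alpha$ and $\nu_{\alpha'}$ through $\lfloor(k-i)\alpha+U\rfloor$ and $\lfloor(k-i)\alpha'+U\rfloor$. The letters at position $j$ then differ with probability at most $2(|j-i|+1)(\alpha'-\alpha)$. By (3.6), the two expectations of $z_i(x)$ differ by at most $C(\alpha'-\alpha)$.

Insert this in (4.2), integrate from $g$ to $g'>g$, and let $N\to\infty$. Since $\log L$ is large,

$$g'-g\ \le\ \frac{\beta(\alpha',g')-\beta(\alpha,g')}{\alpha'-\alpha}-\frac{\beta(\alpha',g)-\beta(\alpha,g)}{\alpha'-\alpha}\ \le\ 2(g'-g)\log\log(1/g). \tag{5.1}$$

The same bounds hold for the one-sided slopes $\beta'_\pm$ in $\alpha$. These slopes are therefore continuous and strictly increasing in $g$.

(a) By (5.1), $\alpha(g)$ is nonincreasing. It is continuous because it is the unique minimizer of a jointly continuous function. By (3.3) and (3.6),

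$$\alpha(g)=0\ \text{ if }\ g(\log L-C)>\mu,\qquad \alpha(g)=1\ \text{ if }\ g(\log L+C)<\mu .$$

Choose $g_1$ with $\int_0^{g_1}2L\,dg<\eta$, and put $\mu_0=g_1/2$. For $0<\mu<\mu_0$ we have $\alpha=0$ on $[g_1/2,g_1]$, and $\alpha=1$ for all small $g$. Since $K(g)$ is continuous and strictly decreasing, (a) follows. So does (b) for the two end values.

(b) Let $\alpha(g)$ be a rational in $(0,1)$. At this point $\beta'_-\le0\le\beta'_+$, and by Lemma 6 at least one inequality is strict. If the first is strict, both persist for slightly larger $g$. If the second is strict, both persist for slightly smaller $g$.

(c) The fractions of denominator at most $q$ cut $[0,1]$ into at most $q^2$ open intervals. Suppose that $g<g'$ and that $\alpha(g)$ and $\alpha(g')$ lie in the same interval. Since $\beta'_-(\alpha(g'),g')\le0\le\beta'_+(\alpha(g),g)$, (5.1) and Lemma 6 give

$$g'-g\le\beta'_+(\alpha(g),g)-\beta'_-(\alpha(g'),g)\le\sum_{h>q}h^24^{-h}\le C2^{-q}.$$

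For every $q$, the set where $\alpha(g)$ is irrational is thus covered by $q^2$ intervals of length $C2^{-q}$. It has Hausdorff dimension zero, and so does its image under the locally Lipschitz map $K(g)$. By (a), each irrational level set is a nonempty interval, and hence it is a single point. ∎

### 5.2. Fixed batches and long lead times

**Corollary.** *Under the hypotheses of Theorem 1, suppose that $0<\alpha<1$.*

*(i) Consider all schedules with a single batch size, whose epochs are deterministic or are random and independent of the requests. The infimum of their long-run costs is strictly greater than $\phi^*$. This class includes every $G^u/M/1/w$ queue, for every $u$ and every inter-arrival law.*

*(ii) If $\alpha$ is irrational, no optimal schedule has eventually periodic sizes.*

*(iii) Let the platform observe the pool, but require each posting to be decided at least $\Delta$ time units ahead. Its optimal long-run cost tends to $\phi^*$ as $\Delta\to\infty$. Hence the schedule of Theorem 1 is asymptotically optimal, and constant-order schedules are not.*

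*Proof.* If (i) failed, conditioning on the epochs and using (4.5) would give deterministic single-size schedules $\Psi_n$ and horizons $T_n$ as in Theorem 1(b). That is impossible, because both regular sizes have positive limiting frequency.

For (ii), the frequency of $v+1$ in an eventually periodic sequence is rational.

For (iii) we condition on one lead time, as in [5]. Given the past at time $k\Delta$, the postings in $(k\Delta,(k+1)\Delta]$ form a fixed schedule. A nonempty initial pool is equivalent to one extra posting. The expected cost of this window is therefore at least $\inf_\Psi\phi(\Psi,\Delta)-K$, which is at least $\phi^*\Delta-o(\Delta)$ by (4.5). Conversely, the optimal schedule delayed by $\Delta$ is feasible. The last assertion follows from (i). ∎

## 6. CONCLUSIONS

A search over fixed batch sizes can miss the optimal way to supply a bulk input queue, even when the posting epochs are optimized too. Under (2.2) and near break-even, the optimal sizes follow a balanced sequence. For fees slightly above $v+1$, the passage from size $v$ to size $v+1$ runs through every intermediate mean size. This holds both for finite pools and for the uncapacitated lost-sales model with Poisson demand.

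These results describe the structure of the optimum and do not claim large savings. The steps of the staircase shrink geometrically with their denominators, and we have not estimated $\eta$ or $\mu_0$. Whether balanced schedules remain optimal far from break-even is left open.
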